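# Interpolating Neural Networks Recover the Central Mean Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A least squares neural network with a low-rank first layer is known to estimate the central mean subspace when its capacity is too small to fit the noise. This paper asks what the first layer learns when the network does fit the noise. We consider multi-index regression with spherical covariates, and networks with one hidden ReLU layer whose weight matrix has a prescribed rank of at least two. We prove that the first layer captures the central mean subspace at a polynomial rate however small the weight decay is, including at minimum-norm interpolation. The predictions of the same interpolant converge at best logarithmically. A companion result covers every depth as long as the training error is not too small, and a counterexample shows that the symmetry of the covariates cannot be dropped.

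## Introduction

Neural networks are often trained until their training error is far below the noise level, and their inner layers are then read as a summary of the data. Sufficient dimension reduction (SDR) offers a setting in which this practice can be examined. Let $x\in\mathbb R^p$ and $y\in\mathbb R$ follow the model
$$
y=m(x)+\epsilon,\qquad m(x)=f_0(B_0^\top x),\tag{1}
$$
where $B_0\in\mathbb R^{p\times d}$ has orthonormal columns and $f_0$ is unknown. When $d$ is minimal, the column space of $B_0$ is the central mean subspace of Cook and Li (2002). A network estimates it through the matrix $B$ in
$$
f(x)=g(B^\top x),\qquad g=\phi_L\circ\sigma\circ\phi_{L-1}\circ\cdots\circ\sigma\circ\phi_0,\tag{2}
$$
where $\phi_i(z)=W_i^\top z+b_i$ and $\sigma(t)=\max(t,0)$.

Kapla, Fertl and Bura (2022) used this architecture for SDR, and Tang and Li (2024) developed a related ensemble method. The work closest to ours is Xu and Yu (2025), who proved that the least squares choice of $B$ is consistent. They restrict the size of the network so that the empirical risk converges uniformly. The fitted function is then consistent, and a sharpness condition transfers its consistency to $B$.

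Our question comes from their simulations. For samples of 100 to 500 observations, they place hidden layers of widths 64 and 32 after $B$. These widths can fit arbitrary labels at 512 distinct points (Yun, Sra and Jadbabaie 2019). Almost every $B$ therefore belongs to a network with zero training error, and the least squares criterion says nothing about the subspace. If the tie is broken by the size of the weights, does the first layer still perform SDR?

The existing theory of interpolation does not answer this question. In fixed dimension, minimum-norm interpolation of noise predicts inconsistently for the Laplace kernel (Rakhlin and Zhai 2019) and for univariate ReLU networks (Joshi, Vardi and Srebro 2024). Parkinson, Ongie and Willett (2023) showed that extra linear layers bias interpolants towards multi-index functions. Vardhan, Taheri and Mazumdar (2026) proved generalization of the flattest interpolants of certain multi-index models, but with vanishing noise. Zhu et al. (2026) recovered the subspace from an inaccurate kernel predictor, in a high-dimensional regime where only its low-degree part has been learned.

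We show that the answer is yes for spherical covariates, with any number of indices and a fixed noise level. Every projection of such covariates has the same distribution. A wrong projection, however, turns part of the signal into additional noise, and additional noise takes larger weights to memorize. The difficulty is that the cost of memorization has no explicit formula in dimension two or more, and some wrong projection might be cheap by chance. We rule this out by showing that the cost barely changes when a small set of observations is deleted, and then coupling a lucky sample with a typical one.

Throughout, $p$, $d$ and the rank $q$ are fixed, with $\max(d,2)\le q<p$. Let $\Psi_q=\{B\in\mathbb R^{p\times q}:B^\top B=I_q\}$, let $\Pi_B$ be the column space of $B$, and put $\pi_B=BB^\top$. We measure the error by
$$
D(B)=\|(I-\pi_B)B_0\|_F .
$$
It vanishes exactly when $\Pi_{B_0}\subset\Pi_B$, and equals $\|\pi_B-\pi_{B_0}\|_F/\sqrt2$ when $q=d$. The letters $c,C$ denote positive constants and $\Lambda$ denotes a fixed power of $\log n$. All three may change between occurrences, and in a hypothesis $\Lambda$ may be any fixed power. An event has *high probability* if its probability tends to one, and *overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$.

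## Theoretical Justifications

### Consistency at Every Small Weight Decay

We allow arbitrary finite widths in (2). Let $\omega$ list the Euclidean norms of the columns of $W_0$, and define the path norm
$$
\Omega_L(g)=\inf\ \omega^\top|W_1|\cdots|W_L|,
$$
with entrywise absolute values and the infimum over all representations of $g$. This is a seminorm, it bounds the Lipschitz constant, and $\Omega_L\le\Omega_1$. For $L=1$ it equals the infimum of $(\|BW_0\|_F^2+\|W_1\|_F^2)/2$, which is weight decay with unpenalized biases (Neyshabur, Tomioka and Srebro 2015).

Given independent observations $(X_i,Y_i)$, $i\le n$, put
$$
Q(B,g)=\Omega_L(g)+\frac{L_n(B,g)}{\lambda_n},\qquad L_n(B,g)=\frac1n\sum_{i=1}^n[Y_i-g(B^\top X_i)]^2 .
$$
When $\lambda_n=0$, the second term is zero for interpolants and infinite otherwise. Fix any $b>0$. A pair $(\hat B,\hat g)$ with $\hat B\in\Psi_q$ is a *near-minimizer* if $Q(\hat B,\hat g)\le(1+n^{-b})\inf Q$.

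**Assumption 1 (Symmetry).** The covariates have a spherically symmetric density that is at most $Ce^{-c\|x\|_2}$ and is bounded away from zero on some ball. The noise is independent of $x$ and has an even density lying between $ce^{-Ct^2}$ and $Ce^{-c|t|}$.

**Assumption 2 (Smoothness).** For some $\alpha\in(0,1]$ and all $s,t$,
$$|f_0(s)-f_0(t)|\le C(1+\|s\|_2+\|t\|_2)^C\|s-t\|_2^\alpha .$$

**Assumption 3 (Pointwise sharpness).** For some $\kappa>0$, all $B\in\Psi_q$ and all $t>0$,
$$
P\{\mathrm{Var}[m(x)\mid B^\top x]<tD(B)^2\}\le Ct^\kappa .
$$

Xu and Yu (2025) bound the mean of this conditional variance from below. Assumption 3 asks in addition that it is rarely small. For standard Gaussian covariates it holds for every polynomial $f_0$ that is not constant along any direction. It also holds whenever $\nabla f_0$ is Lipschitz and $P(|v^\top\nabla f_0(B_0^\top x)|\le t)\le Ct^c$ for all unit vectors $v$. Both claims are verified at the end of Section Proofs.

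**Theorem 1.** *Suppose that Assumptions 1–3 hold and $L=1$. There is $c>0$ such that, for every deterministic sequence $\lambda_n\in[0,n^{-b}]$, with high probability every near-minimizer satisfies*
$$
D(\hat B)\le n^{-c}.
$$

Theorem 1 places no lower bound on $\lambda_n$, so it covers the minimum-norm interpolant. The next result shows that the accuracy of its first layer is not inherited from the fitted function.

**Theorem 2.** *In the setting of Theorem 1 with $\lambda_n=0$, there is $C$ such that with high probability every near-minimizer satisfies*
$$
\mathbb E_x|\hat g(\hat B^\top x)-m(x)|\ge(\log n)^{-C}.
$$

### Depth and the Role of Symmetry

For deeper networks, the restriction on capacity can be replaced by a condition that is visible in the training error.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $0<\lambda_n\le n^{-b}$. Let the depth $L$ be arbitrary, possibly depending on $n$. There is $c>0$ such that with high probability every near-minimizer satisfies*
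$$
L_n(\hat B,\hat g)<1/\log n\qquad\text{or}\qquad D(\hat B)\le n^{-c}.
$$

Thus a deep network may push its training error down to any fixed fraction of the noise variance without losing the subspace.

The consistency theorem of Xu and Yu (2025) needs no symmetry of $x$. Interpolants behave differently, because widely spread points are cheaper to fit.

**Theorem 4.** *Let $q=d\ge2$, $p\ge2d$, $L=1$ and $\lambda_n=0$. Let the noise be as in Assumption 1, and let $f_0$ be bounded and satisfy Assumption 2. If $x\sim\mathrm{Normal}(0,\pi_{B_0}+s^2(I-\pi_{B_0}))$ and the constant $s$ is large enough, then*
$$
\liminf_{n\to\infty}P\{D(\hat B)>1/s\text{ for every near-minimizer}\}\ge1/2 .
$$

Whitening repairs this failure. Suppose that $x$ is an invertible affine image of a vector $z$ with identity covariance, and that the assumptions hold in terms of $z$. Up to a rotation and a shift, the empirically whitened covariates are $A_nz$ with $A_n=I+O_p(n^{-1/2})$. The biases absorb the shift, and $A_n$ changes path norms by a factor $1+O_p(n^{-1/2})$. A near-minimizer for the whitened data is therefore one for $z$, with a smaller $b$. Hence Theorems 1–3 extend to these elliptical covariates after whitening.

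## Proofs

### Proof of Theorem 1

We condition every observation on $\|x\|_2\le\log^2n$ and $|\epsilon|\le\log^2n$. This holds for the whole sample with overwhelming probability, and it preserves independence and both symmetries. From now on $|Y_i|\le\Lambda$.

Put $\ell=n^{-1/q}$ and $a_n=\sqrt n\,\ell^{-3/2}$. We treat two settings together:

- **(S)** $L=1$ and $\beta=\min(a_n,1/\lambda_n)$.
- **(D)** $L$ is arbitrary, $\lambda_n\ge n^{-3}$ and $\beta=1/\lambda_n$.

In both, $n^c\le\beta\le n^3$ and $\lambda_n\beta\le1$. We call the case *critical* if we are in (S) with $q=2$ and $\beta=a_n$. Set $(K,k)=(n^{0.51},n^{0.47})$ in the critical case and $(K,k)=(n^{0.1},n^{0.6})$ otherwise. Thus $Kk\le n^{0.98}$.

For a deterministic $B$, let $u_i=B^\top X_i$ and $U=(u_1,\dots,u_n)$. The law of $U$ does not depend on $B$, and all probability bounds below are uniform in $B$. We write $Y,\epsilon,g(U)$ for vectors in $\mathbb R^n$, and $v_I$ for $v$ with the coordinates outside $I$ set to zero. Define
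$$
F(v)=F_B(v)=\frac1\beta\inf_g\Big\{\Omega_L(g)+\frac{\|v-g(U)\|_2^2}{n\lambda_n}\Big\},\qquad G=\sqrt F .
$$
Then $\inf_gQ(B,g)=\beta F_B(Y)$. The function $F$ is convex and even, $F(0)=0$, and $F(tv)\le t^2F(v)$ for $t\ge1$. Hence $F(v+v')\le F(v)/t+F(v')/(1-t)$ for $0<t<1$. Optimizing over $t$ shows that $G$ is subadditive.

The first lemma is a form of the Radon representation of Ongie et al. (2020) and the Sobolev embedding of Mao, Siegel and Xu (2024).

**Lemma 1.** *Let $h$ be smooth and supported in a ball of radius $\sqrt q+1$ in $\mathbb R^q$. On any finite set, $h$ agrees with a network $g$ such that $\Omega_1(g)\le C\|h\|_{H^{(q+3)/2}}$. In particular, a network of norm $C/r$ can equal one at a given point of the set and zero at all its points at distance at least $r$ from that point.*

*Proof.* Center the ball at the origin. Fourier inversion in polar coordinates gives $h(u)=\int_{S^{q-1}}h_\theta(\theta^\top u)\,d\theta$, where
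$$h_\theta(t)=c_q\int_{\mathbb R}\hat h(r\theta)|r|^{q-1}e^{irt}\,dr .$$
By Plancherel's theorem, $\int\|h_\theta''\|_{L^2}^2\,d\theta\le C\|h\|_{H^{(q+3)/2}}^2$.

The function $h_\theta$ is the Radon transform of $h$ convolved with a distribution that is a multiple of $|t|^{-q}$ away from zero. So $|h_\theta^{(j)}(t)|\le C\|h\|_{L^1}|t|^{-q-j}$ for $j\le2$ and $|t|\ge2\sqrt q+2$. It follows that
$$
h(u)=\iint\sigma(\theta^\top u-t)\,h_\theta''(t)\,dt\,d\theta,\qquad\iint|h_\theta''(t)|\,dt\,d\theta\le C\|h\|_{H^{(q+3)/2}}.
$$
On a finite set, Carathéodory's theorem replaces the integral by a finite sum of no greater mass. The last claim follows by rescaling a fixed bump. ∎

**Lemma 2.** *There are a set $I\subset\{1,\dots,n\}$ and weights $w_i$, determined by $U$, with $0\le w_i\le\Lambda K$ and $\mathbb E(w_i\mid u_i)\le\Lambda$, such that*
$$
F(v_I)\le\rho(v)+\rho(v)^2,\qquad\rho(v)^2=\frac1n\sum_{i\in I}w_iv_i^2 .\tag{3}
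$$
*Moreover, on an event $\mathcal E$ of high probability determined by $U$,*
$$
G(v)\le\Lambda\|v_I\|_\infty^{1/2}+n^{-c}\qquad\text{whenever }\|v\|_\infty\le\Lambda .\tag{4}
$$

*Proof.* If $\beta=1/\lambda_n$, take $g=0$, $w_i=1$ and $I=\{1,\dots,n\}$.

Now let $\beta=a_n$. Let $r_i\le s_i$ be the distances from $u_i$ to its nearest and second nearest neighbors, each capped at $\ell$. Let $u_{i'}$ be the nearest neighbor. Fix a smooth $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$, and put
$$
\psi_i(u)=\chi\Big(\frac{u-u_i}{s_i}\Big)\Big(1-\frac{(u-u_i)^\top(u_{i'}-u_i)}{\|u_{i'}-u_i\|_2^2}\Big).
$$
Then $\psi_i(u_j)=1\{i=j\}$. No point lies in three supports, since the center with the largest $s_i$ would then have two neighbors closer than $s_i$. Rescaling each bump therefore gives, for integers $j\ge0$,
$$
\Big\|\sum_iv_i\psi_i\Big\|_{H^j}^2\le C_j\sum_iv_i^2(s_i/r_i)^2s_i^{q-2j}.
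$$
Interpolation of weighted $\ell^2$ spaces and Sobolev spaces extends this to $j=(q+3)/2$.

The points occupy at most $\Lambda$ unit cubes. Apply Lemma 1 to the bumps centered in each cube, or alternatively apply its last claim to each point. With $\zeta_i=\ell^3/(r_i^2s_i)$, this yields
$$
F(v)\le\Lambda\Big(\frac1n\sum_i\zeta_iv_i^2\Big)^{1/2},\qquad F(v)\le\frac C{a_n}\sum_i\frac{|v_i|}{r_i}.\tag{5}
$$

The $u_i$ have a bounded density. Given $u_i$, and for $t,t'\le1$, we thus have $P(r_i<t\ell)\le Ct^q$ and $P(r_i<t\ell,\ s_i<t'\ell)\le C(tt')^q$. Summing over dyadic ranges of $s_i/\ell$ gives
$$
P(\zeta_i>\tau\mid u_i)\le C\tau^{-q/2}.
$$
Take $I=\{i:\zeta_i\le K\}$ and $w_i=\Lambda\zeta_i1\{i\in I\}$. The bounds on $w_i$ and (3) follow.

Next let $v$ be supported outside $I$, with $\|v\|_\infty\le\Lambda$. If $q\ge3$, then $\mathbb E\zeta_i1\{\zeta_i>K\}\le CK^{-1/2}$. If $q=2$, then $\ell/r_i\le\zeta_i^{1/2}$ gives
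$$\mathbb E\sum_{i\notin I}r_i^{-1}\le Cn^{3/2}K^{-1/2}=Ca_nn^{-0.005}.$$
In either case, (5) and Markov's inequality show that with high probability $F(v)\le n^{-c}$ for all such $v$. Also $n^{-1}\sum_iw_i\le\Lambda$ with high probability. Now (3) and subadditivity give (4). ∎

The next lemma bounds the capacity from above. Its covering argument follows Siegel and Xu (2024).

**Lemma 3.** *(a) In setting (S), $F(\epsilon)\ge1/\Lambda$ with high probability.*

*(b) Let $q=2$. With overwhelming probability, every $g$ with $\Omega_1(g)\le\Lambda a_n$ and $\|g(U)\|_2^2\le\Lambda n$ satisfies $P_x(|g(B^\top x)|>n^{3/16})\le n^{-1/16}$.*

*Proof.* Let $h\in[\ell,1]$. We claim that, with overwhelming probability, the set $\{g(U):\Omega_1(g)\le1\}$ lies within distance $\Lambda\sqrt n\,h^{(q+3)/2}$ of a union of $\exp(\Lambda h^{-q})$ translates of a subspace $E$ with $\dim E\le Ch^{-q}$.

On the support of $u_i$, a neuron with a unit weight vector is either affine or a multiple, at most $\Lambda$, of $\sigma(\theta^\top(u,1))$ with $\theta$ on the boundary of $[-1,1]^{q+1}$. Place a grid with mesh of order $h$ on each face of this boundary. Let $E$ be spanned by the values on $U$ of the grid neurons and the affine functions.

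Approximate each neuron by multilinear interpolation in $\theta$. The error at $u_i$ is at most $\Lambda h$, and it is zero unless $|\theta_0^\top(u_i,1)|\le\Lambda h$, where $\theta_0$ is a corner of the grid cell. This slab has probability at most $\Lambda h$. By Chernoff's bound, with overwhelming probability all these slabs contain at most $\Lambda nh$ points. All error vectors then have norm at most $\varrho=\Lambda\sqrt n\,h^{3/2}$.

By Maurey's sampling argument, any absolutely convex combination of the error vectors is within $\varrho/\sqrt M$ of an average of $M$ of them, with signs. Taking $M=\lceil h^{-q}\rceil$ and rounding their parameters to multiples of $n^{-2}$ proves the claim.

(a) Take $h^{-q}=n/\Lambda$, so that $\dim E\le n/2$ and there are at most $e^n$ translates. The noise density is bounded. Multiplying the volumes of balls in $E$ and $E^\perp$ gives, for fixed $z$ and $\tau\le1$,
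$$
P\{\|\epsilon\|_2^2\le2n\mathbb E\epsilon_1^2,\ \mathrm{dist}(\epsilon,z+E)\le\tau\sqrt n\mid U\}\le C^n\tau^{n/2}.
$$
Choose $\tau$ to be a small constant and take a union bound. The covering radius is $\Lambda\sqrt n/a_n$, so with high probability $\|\epsilon-g(U)\|_2\ge\tau\sqrt n/2$ whenever $\Omega_1(g)\le a_n/\Lambda$. Since $\beta\le a_n$ and $\lambda_n\beta\le1$, part (a) follows.

(b) Put $A=n^{3/16}$ and add an independent ghost sample of size $n$. If some $g$ violates (b), then with conditional probability at least $1/2$ it exceeds $A$ in absolute value at $n^{15/16}/2$ or more ghost points.

Apply the claim to all $2n$ points with $h^{-2}=n^{0.9}$, and scale it by $\Lambda a_n$. The approximating vector $z$ is within $\Lambda n^{5/8}$ of the values of $g$. So it differs from them by more than $A/4$ in at most $\Lambda n^{7/8}$ coordinates. Also $|g|>A/4$ at no more than $\Lambda n^{5/8}$ original points. Hence $\{i:|z_i|>A/2\}$ contains at least $n^{15/16}/3$ ghost points and at most $\Lambda n^{7/8}$ original points.

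Counting cells of hyperplane arrangements in the translates of $E$ shows that there are at most $\exp(\Lambda n^{0.9})$ sets of the form $\{i:|z_i|>A/2\}$. This family depends only on the unordered $2n$ points. Under a random split into halves, each set is so unbalanced with probability at most $\exp(-cn^{15/16})$, by Hoeffding's inequality. A union bound proves (b). ∎

We now introduce the cost that remains when $k$ labels may be changed at will:
$$
F^\flat(y)=\inf\{F(y+e+v):\ \|e\|_\infty<1/n,\ v\text{ has at most }k\text{ nonzero entries}\}.
$$

**Lemma 4.** *Given $U$, let $y_1,\dots,y_n$ be independent and bounded by $\Lambda$. Put $\xi=(y-\mathbb E[y\mid U])_I$ and $\Gamma(a)=\mathbb E[F(\xi+a)\mid U]$ for $a\in\mathbb R^n$. With high probability,*
$$
|F(\xi)-\Gamma(0)|\le n^{-c},\qquad F^\flat(y)\ge\inf_a\Gamma(a)-n^{-c}.
$$

*Proof.* Fix $U\in\mathcal E$. Talagrand's (1995) inequality states that, if $\xi$ has independent coordinates in intervals of length $M$ and $\mathcal C$ is convex, then
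$$
P(\xi\in\mathcal C)\,P(\mathrm{dist}(\xi,\mathcal C)\ge t)\le\exp(-t^2/(4M^2)).
$$
Take $t=\sqrt k\,n^{0.005}$. A vector supported on $I$ with norm at most $t$ has $\rho\le\Lambda n^{-0.005}$. By (3), adding it changes $G$ by at most $n^{-c}$.

The sublevel sets of $G(\cdot+a)$ are convex. Therefore $G(\xi+a)$ is within $n^{-c}$ of a median, except with probability $4\exp(-kn^{0.01}/\Lambda)$. By (4), its range has length at most $\Lambda$. So the median is within $n^{-c}$ of the $L^2$ norm, and for every fixed $a$,
$$
P\{|G(\xi+a)-\Gamma(a)^{1/2}|>n^{-c}\mid U\}\le4\exp(-kn^{0.01}/\Lambda).\tag{6}
$$
Since $\Gamma(0)\le\Lambda$, the first assertion follows.

For the second, (4) gives $G(e)\le n^{-c}$ and $G(y)\le\Lambda$. If $G(v)>2G(y)$, then $G(y+v)>G(y)$. We may thus discard $e$ and assume $F(v)\le\sqrt n$.

For each support $T$ of size $\lfloor k\rfloor$, the set $\mathcal C_T=\{v\in\mathbb R^T:F(v)\le\sqrt n\}$ is convex and symmetric. By the volume bound for seminorm balls, it is covered by $(3n)^k$ translates of $\mathcal C_T/n$, and $F\le n^{-1/2}$ on $\mathcal C_T/n$. It therefore suffices to consider $\exp(Ck\log n)$ vectors $v$, all determined by $U$.

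Condition also on the labels outside $I$. For each of these $v$, we have $y+v=\xi+a$ with $a$ fixed. A union bound in (6) gives $F^\flat(y)^{1/2}\ge\inf_a\Gamma(a)^{1/2}-n^{-c}$. Squaring completes the proof. ∎

The next lemma turns a polynomially rare event into a typical one. It uses the coupling of Marton (1996), and also tracks where the replaced points land.

**Lemma 5.** *Let $t\le\Lambda$ be deterministic. Suppose that, with probability at least $n^{-C}$, there is $e$ with $\|e\|_\infty<1/n$ and $F(Y+e)\le t$. Then $F^\flat(Y)\le t+n^{-c}$ with high probability. The same holds with $\epsilon$ in place of $Y$.*

*Proof.* Let $\mathcal A$ be the event in the hypothesis, intersected in the critical case with the event of Lemma 3(b). Let $S=(S_1,\dots,S_n)$ be a sample conditioned on $\mathcal A$. Choose $e$ and a network $g$ whose objective in the definition of $F(Y+e)$ is at most $t+1/n$. Since $e$ can absorb small changes, $g$ may have rational parameters, so the choice is measurable.

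Let $P$ be the law of one observation, and let $\varphi_i$ be the $P$-density of $S_i$ given $S_1,\dots,S_{i-1}$. Put $S_i'=S_i$ with probability $\min\{1,1/\varphi_i(S_i)\}$. Otherwise *replace* it, drawing $S_i'$ from the density proportional to $(1-\varphi_i)_+$. Given the earlier coordinates of both samples, $S'_i$ has law $P$. Thus $S'$ is an ordinary independent sample.

Write $J_i=\|(1-\varphi_i)_+\|_{L^2(P)}$ and $\tau_i=\|(1-\varphi_i)_+\|_{L^1(P)}$. The inequality $(1-s)_+^2\le2(s\log s-s+1)$ and the chain rule for relative entropy give
$$
\sum_i\mathbb EJ_i^2\le2\log\frac1{P^n(\mathcal A)}\le C\log n .
$$
Let $Z_i$ be a set with $P(Z_i)\le\vartheta$, which may depend on all of $S$ and on $S'_1,\dots,S'_{i-1}$. By the Cauchy–Schwarz inequality, a replacement at $i$ lands in $Z_i$ with conditional probability at most $\sqrt\vartheta J_i/\tau_i$. This bound depends only on $S_1,\dots,S_{i-1}$, and given these a replacement occurs with probability $\tau_i$. Hence
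$$
\mathbb E\,\#\{i\text{ replaced}:S_i'\in Z_i\}\le\sqrt\vartheta\sum_i\mathbb EJ_i\le C\sqrt{\vartheta n\log n}.\tag{7}
$$

Taking $\vartheta=1$ shows that with high probability at most $\sqrt n\log n$ observations are replaced. Outside the critical case this is less than $k$. We may then change their labels to the values of $g$, which proves the lemma.

In the critical case, $g$ satisfies the hypotheses of Lemma 3(b), because $\beta=a_n$ and $\lambda_n\beta\le1$. Put $r=n^{-17/32}$. Let $Z_i$ consist of the observations whose projection $u$ either has $|g(u)|>n^{3/16}$, or lies within $r$ of a projected point of $S$ or of $S_1',\dots,S_{i-1}'$. Then $P(Z_i)\le Cn^{-1/16}$. By (7), with high probability at most $n^{15/32}\log n\le k$ replacements land in their sets $Z_i$. We are free to change these labels.

The other replacements have residuals of size at most $2n^{3/16}$. They are at distance at least $r$ from each other and from the retained points. By Lemma 1 they can be fitted exactly, without changing $g$ at the retained points, by adding a network of norm at most
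$$
C\sqrt n\log n\cdot n^{3/16}/r=Ca_nn^{-1/32}\log n .
$$
Thus $F^\flat\le t+n^{-c}$ for the sample $S'$. ∎

We next quantify the extra cost of a wrong projection. Put $R=(\log\log n)^2$ and $\Phi=\mathbb E[F(\epsilon_I)\mid U]$.

**Lemma 6.** *Let $\delta=0$ or $n^{-1/4}\le\delta\le1$, and put $\gamma=\delta^2e^{-R^3}$. If $D(B)\ge\delta$, then with high probability the function $\Gamma$ of Lemma 4 for $y=Y$ satisfies*
$$
\inf_a\Gamma(a)\ge\Phi+\gamma(\Phi-e^{-cR}).
$$
*Assumption 3 is not needed when $\delta=0$.*

*Proof.* We have $\xi=(\epsilon+\eta)_I$, where $\eta_i=m(X_i)-\mathbb E[m(X_i)\mid u_i]$. For any symmetric random vector $v$, convexity and evenness of $F$ give
$$
\mathbb EF(v+a)=\tfrac12\mathbb E[F(v+a)+F(v-a)]\ge\mathbb EF(v).\tag{8}
$$
Together with Jensen's inequality in $\eta$, this settles $\delta=0$.

Let $\delta\ge n^{-1/4}$ and $V_i=\mathbb E(\eta_i^2\mid u_i)$. The conditional variance before truncation is at most $V_i$ plus a nonnegative term whose mean is smaller than every power of $1/n$. So Assumption 3 gives $P(V_i<e^{-R}\delta^2)\le Ce^{-\kappa R}$. Define
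$$
z_i=\epsilon_i\,1\{i\in I,\ |\epsilon_i|\le R,\ V_i\ge e^{-R}\delta^2\}.
$$

We claim that, given $U$, the variable $\epsilon_i+\eta_i$ dominates $\epsilon_i+\gamma z_i$ in convex order. Both are bounded and centered, so it suffices to test the functions $(\cdot-s)_+$. If $V_i<e^{-R}\delta^2$ or $|s|\ge2R$, then $\mathbb E(\epsilon_i+\gamma z_i-s)_+=\mathbb E(\epsilon_i-s)_+$, and Jensen's inequality applies.

In the remaining case, adding $\gamma z_i$ raises $\mathbb E(\epsilon_i-s)_+$ by at most $\gamma R$. Adding $\eta_i$ raises it by $\mathbb Ej(\epsilon_i-s)$, where $j(t)=\mathbb E(t+\eta_i)_+-t_+$. The function $j$ is nonnegative, is monotone on each side of its maximum at zero, vanishes outside $[-\Lambda,\Lambda]$, and has integral $V_i/2$. Therefore $\int_{-1}^1j\ge V_i/\Lambda$. The lower bound on the noise density gives, for large $n$,
$$
\mathbb Ej(\epsilon_i-s)\ge e^{-CR^2}V_i/\Lambda\ge\gamma R .
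$$
This proves the claim.

Apply the claim one coordinate at a time, and then apply (8) to the symmetric vector $\epsilon_I+\gamma z$. This gives $\Gamma(a)\ge\mathbb E[F(\epsilon_I+\gamma z)\mid U]$ for every $a$. By convexity,
$$
(1+\gamma)F(\epsilon_I)\le F(\epsilon_I+\gamma z)+\gamma F(\epsilon_I-z).
$$
Finally, $\mathbb E(w_i\mid u_i)\le\Lambda$ implies
$$
\mathbb E\rho(\epsilon_I-z)^2\le\Lambda\,P(|\epsilon_1|>R\text{ or }V_1<e^{-R}\delta^2)\le e^{-cR}.
$$
By (3) and Markov's inequality, $\mathbb E[F(\epsilon_I-z)\mid U]\le e^{-cR}$ with high probability, after decreasing $c$. The lemma follows. ∎

Let $\mu_n=\inf\{t:P(F(\epsilon)\le t)\ge1/n\}$. This number does not depend on $B$, and $\mu_n\le\Lambda$ by (4).

**Lemma 7.** *There is $c>0$ such that each of the following holds with high probability.*

*(a) Both $F(\epsilon)$ and $\Phi$ are within $n^{-c}$ of $\mu_n$. So is $F_{B_*}(Y)$, for any fixed $B_*\in\Psi_q$ with $D(B_*)=0$.*

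*(b) If $\mu_n\ge1/\Lambda$, and $\delta,\gamma$ are as in Lemma 6, then*
$$
\inf_{B:\,D(B)\ge\delta}F_B(Y)\ge\mu_n+\gamma\mu_n/2-n^{-c}.
$$

*Proof.* (a) Apply Lemma 4 to $y=\epsilon$. By (8), $\inf_a\Gamma(a)=\Gamma(0)=\Phi$. With (4), this gives $|F(\epsilon)-\Phi|\le n^{-c}$ and $F^\flat(\epsilon)\ge\Phi-n^{-c}$. Lemma 5 gives $F^\flat(\epsilon)\le\mu_n+n^{-c}$. Since $P(F(\epsilon)<\mu_n)\le1/n$, the first assertion follows.

At $B_*$, we have $m(X_i)=f_0(B_0^\top B_*u_i)$. Mollify this function of $u$ at scale $\tau$. On the ball of radius $\log^2n$, split the result into $\Lambda$ pieces by a partition of unity and apply Lemma 1. This gives a network $h$ with
$$\Omega_1(h)\le\Lambda\tau^{-q-3},\qquad\max_i|m(X_i)-h(u_i)|\le\Lambda\tau^\alpha .$$
Take $\tau$ to be a sufficiently small negative power of $n$. Since $\beta\ge n^c$, we obtain $G(h(U))\le n^{-c}$, and then $G(Y-\epsilon)\le n^{-c}$ by (4). Subadditivity finishes (a).

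(b) By Lemmas 4 and 6 and part (a), there is $c_1>0$ such that, for each deterministic $B$ with $D(B)\ge\delta$, with high probability
$$
F_B^\flat(Y)\ge\mu_n+\gamma\mu_n/2-n^{-c_1}.\tag{9}
$$
Here we used $e^{-cR}=o(\mu_n)$. Decrease $c_1$ so that Lemma 5 also holds with it, and put $t=\mu_n+\gamma\mu_n/2-3n^{-c_1}$.

Suppose that along a subsequence, with probability bounded away from zero, some $B$ with $D(B)\ge\delta$ has $F_B(Y)<t$. A network witnessing this has Lipschitz constant at most $\Lambda n^3$. Moving $B$ to an $n^{-5}$-net of $\{B:D(B)\ge\delta\}$ changes its fitted values by less than $1/n$.

The net has polynomial size, so one of its points satisfies the hypothesis of Lemma 5. At that point $F^\flat(Y)\le t+n^{-c_1}$ with high probability, contradicting (9). ∎

*Proof of Theorem 1.* Work in setting (S). Lemmas 3(a) and 7(a) give $1/\Lambda\le\mu_n\le\Lambda$. Take $c<\min(b,1)$ for which Lemma 7 holds. With high probability, every near-minimizer satisfies
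$$
F_{\hat B}(Y)\le(1+n^{-b})F_{B_*}(Y)\le\mu_n+2n^{-c}.
$$
For $\delta=n^{-c/4}$ we have $\gamma\mu_n=n^{-c/2+o(1)}$. By Lemma 7(b), every $B$ with $D(B)\ge\delta$ has a larger cost. Hence $D(\hat B)<n^{-c/4}$. ∎

### Proof of Theorem 2

Choose a ball in $\mathbb R^q$ on which the density of $B^\top x$ is bounded below. Let $\chi\not\equiv0$ be a Lipschitz function with values in $[0,1]$, supported in the concentric ball of half the radius. Let $r=\ell(\log n)^{-A}$, and write $\bar g(u)$ for the average of $g$ over the ball of radius $r$ around $u$.

For a neuron $g(u)=\sigma(w^\top u+t)$ with $\|w\|_2=1$, the difference $g-\bar g$ is bounded by $r$ and vanishes unless $|w^\top u+t|\le r$. The sum
$$
T(B,g)=\sum_i\chi(u_i)\,\epsilon_i\,[g(u_i)-\bar g(u_i)]
$$
thus has independent centered terms bounded by $\Lambda r$, and variance at most $Cnr^3$. Bernstein's inequality and a polynomial net in $(B,w,t)$ give $|T|\le\Lambda\sqrt n\,r^{3/2}$ for all $B$ and all such neurons, with high probability. Since $\Omega_1(\hat g)\le\Lambda a_n$, linearity gives
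$$
|T(\hat B,\hat g)|\le\Lambda n(\log n)^{-3A/2}=o(n)
$$
for a sufficiently large constant $A$. Two further net arguments show that, uniformly in $B$, we have $\sum_i\chi(u_i)\epsilon_i^2\ge cn$ and no ball of radius $r$ contains more than $\Lambda$ of the $u_i$.

Now take $u_i=\hat B^\top X_i$. Put $\tilde m(u)=f_0(B_0^\top\hat Bu)$ and $\Delta=\hat g-\tilde m$. By Theorem 1 and Assumption 2, on the truncated support $m(x)$ is within $n^{-c}$ of $\tilde m(\hat B^\top x)$ and of its local average. Since $\hat g(u_i)=m(X_i)+\epsilon_i$,
$$
T(\hat B,\hat g)=\sum_i\chi(u_i)\epsilon_i^2-\sum_i\chi(u_i)\epsilon_i\bar\Delta(u_i)+o(n).
$$
Consequently
$$
cn/2\le\Lambda\sum_i\chi(u_i)|\bar\Delta(u_i)|\le\Lambda r^{-q}\,\mathbb E_x|\Delta(\hat B^\top x)|\le\Lambda n\,\mathbb E_x|\Delta(\hat B^\top x)| .
$$
Thus $\mathbb E_x|\hat g(\hat B^\top x)-m(x)|\ge1/\Lambda-n^{-c}$. Undoing the truncation loses at most a factor of two. ∎

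### Proof of Theorem 3

By (4) with $\lambda_n=0$, with high probability there is an interpolant with $\Omega_L\le\Omega_1\le\Lambda a_n$. If $\lambda_n<n^{-3}$, every near-minimizer therefore has $L_n\le\Lambda a_n\lambda_n<1/\log n$.

Otherwise we are in setting (D), where $L_n(\hat B,\hat g)\le(1+n^{-b})F_{B_*}(Y)$. If $\mu_n<1/(2\log n)$, Lemma 7(a) gives $L_n<1/\log n$. If $\mu_n\ge1/(2\log n)$, Lemma 7(b) applies, and the last step in the proof of Theorem 1 gives $D(\hat B)\le n^{-c}$. ∎

### Proof of Theorem 4

Write $x=Mz$, where $z$ is standard Gaussian and $M=\pi_{B_0}+s(I-\pi_{B_0})$. Then $m(x)=f_0(B_0^\top z)$. Define $F$ and $\mu_n$ in terms of $z$, so that they do not depend on $s$. Here $F$ is a seminorm that vanishes on constant vectors, and $\mu_n\ge1/\Lambda$.

If $D(B)\le1/s$, then $\|Mw\|_2\le2\|w\|_2$ for $w\in\Pi_B$. Rewriting a network with first layer $B$ in terms of $z$ therefore at most doubles its norm. By Lemma 7(b) with $\delta=0$, with high probability every such interpolant has norm at least $a_n\mu_n/3$.

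Now fix $B$ orthogonal to $B_0$. Its interpolation cost in terms of $x$ is $a_nF_B(Y)/s$. Without the truncation of $z$, which has a negligible effect on probabilities, the variables $\eta_i=m(X_i)-\mathbb Em(x)$ are independent of $U$. They are centered and bounded by a constant $C_0$. Hence they are dominated in convex order by $C_0\,\mathrm{sign}(\epsilon_i)$, and so by $C\epsilon_i$. It follows that $\mathbb E[F(\eta_I)\mid U]\le C\Phi$.

By Markov's inequality, (4) and Lemma 7(a), $F_B(Y)\le C_1\mu_n$ with probability at least $3/4-o(1)$, where $C_1$ does not depend on $s$. If $s>6C_1$, every near-minimizer then has norm below $a_n\mu_n/3$, and so $D(\hat B)>1/s$. ∎

### Verification of Assumption 3

Let $x$ be standard Gaussian and $V=\mathrm{Var}[m(x)\mid B^\top x]$. If $f_0$ is a polynomial of degree $j$, then $V$ is a nonnegative polynomial of degree at most $2j$ in $B^\top x$. The Hermite expansion gives
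$$\mathbb EV\ge j^{-1}\mathbb E\|(I-\pi_B)\nabla m\|_2^2\ge cD(B)^2,$$
since $\mathbb E\nabla f_0\nabla f_0^\top$ is positive definite. The inequality of Carbery and Wright (2001) states that such a polynomial satisfies $P(V\le t\,\mathbb EV)\le C_jt^{1/(2j)}$ when $\mathbb EV>0$. This proves the first claim.

For the second, choose a unit vector $e\perp\Pi_B$ with $\tau=\|B_0^\top e\|_2\ge D(B)/\sqrt d$. For small $t$, outside an event of probability $Ct^c$, we have $|\partial_em(x)|\ge t\tau$ and $|e^\top x|\le\sqrt{\log(1/t)}$. Along the line through $x$ in direction $e$, the derivative then has size at least $t\tau/2$ on an interval of length $ct$, where the Gaussian density is at least $ct$. The variance of $m$ along this line is thus at least $ct^6\tau^2$. Since $V$ dominates the conditional mean of this variance, Markov's inequality gives $P(V<ct^6\tau^2/2)\le2Ct^c$. ∎

## Discussion

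A rank-constrained network can identify the central mean subspace even when its training loss carries no information about it. The information lies in the size of the weights needed to memorize the residuals. This cost also depends on the spread of the projected covariates, which is why whitening matters for an overfitted network.

The results have several limitations. The assumptions on the covariates, the noise and the sharpness are stronger than those of Xu and Yu (2025), and Theorem 4 explains only the first of these differences. The exponent in Theorem 1 is small and has not been optimized. Rank $q=1$ is excluded because the proof of Lemma 2 needs $q\ge2$, although single-index models are allowed. Theorem 2 does not decide whether the predictions are inconsistent. Finally, all statements concern global near-minimizers rather than a training algorithm.

Exact interpolation by deeper networks remains open. Lemmas 4 and 6 use only convexity and the bounds (3) and (4). The main missing ingredient is thus a pair of matching estimates, as in Lemmas 2 and 3, for the path norm that a deep network needs to fit noise.
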